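\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tm}{T_{\mathrm m}}
\newcommand{\kp}{k_{\mathrm p}}
\newcommand{\kd}{k_{\mathrm d}}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\ev}{\mathrm{ev}}

\begin{document}

\title{An Asymptotic Square-Root Law for the Worst-Case Pointing Error of Attitude Takeover Control with Online Gaussian Process Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A servicer that learns the torque of a captured target online lets the target choose its training data. This paper determines how much harm a weak target can do in this way to the recursive online sparse Gaussian process controller of Liu, Wang, Lee and T\'oth. The combined spacecraft is rigid, has known diagonal inertia, and starts at rest at the set point with zero learned weights. The target produces an angular acceleration of at most $\eps$. Let $T$ be the sampling time, $\lambda<1$ the forgetting factor, $\Tm=T/(1-\lambda)$ the memory time, and $\kp,\kd$ the feedback gains of the weakest axis. When $T$, $1/\Tm$ and $\eps\sqrt{\Tm}$ are small, the quaternion error never exceeds $(1+o(1))\frac{\eps}{2}\sqrt{\Tm/(\kp\kd)}$, whatever the inducing points. For almost every placement of at least $20$ inducing points, this constant is sharp under sufficiently fast sampling: the target first trains the servicer, and then makes it reverse the sign of its own damping. For the same placements and each fixed small $T$, the exponent $1/2$ is exact. Without actuator limits, an arbitrarily weak target can then force a full revolution if $\lambda$ is close enough to one. The lower bounds use exact knowledge of the controller and an arbitrarily small torque ripple between samples. Clipping the learned term gives an error of order $\eps$ for small $\eps$ and $T$, uniformly in $\lambda$.
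\end{abstract}

\begin{IEEEkeywords}
Attitude takeover control, bursting, forgetting factor, Gaussian process, noncooperative space target.
\end{IEEEkeywords}

\section{INTRODUCTION}

After a capture in an \emph{on-orbit servicing} mission, the servicer must control the attitude of both vehicles. The target may still have working actuators, and its control law is in general unknown. Online learning of the resulting torque has therefore been proposed, using \emph{Gaussian processes} (GPs) \cite{liu} and, more recently, Koopman models \cite{sun}.

Liu \emph{et al.} in \cite{liu} have introduced the \emph{recursive online sparse GP} (ROSGP) for this task. It freezes the inducing points of a sparse GP \cite{snelson} and updates the weights by \emph{recursive least squares} (RLS) with a forgetting factor. The predicted torque is subtracted from a \emph{proportional-derivative} (PD) law whose gains depend on the GP variance. Their analysis treats the unknown term as a function of the state and input with finite kernel norm, and their simulated target follows a fixed PD law. A noncooperative target need not be so regular. Since its torque supplies the training labels, it has indirect access to the much stronger actuators of the servicer. This raises the question studied here: \emph{can a weak target use the learner to take over the servicer, and by how much?}

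That small disturbances can cause bursts in adaptive loops is classical \cite{egardt,anderson}. Tsakalis in \cite{tsakalis} has derived lower bounds on the worst-case performance of a wide class of estimators in the absence of excitation. The closest result is due to Xu and Li \cite{xuli}. For a scalar plant with one unknown parameter and least squares without forgetting, they have shown that arbitrarily small disturbances can make the ratio of output energy to disturbance energy unbounded. Their disturbance first misleads the estimator and then falls silent, and the construction below follows the same broad pattern. Poisoning of data-driven controllers has been studied for data collected offline \cite{digge,shinohara}.

On the side of guarantees, RLS with forgetting tolerates bounded noise under persistent excitation \cite{bruggemann,lai}, which set-point control does not provide. Without excitation, energy gains \cite{hassibi} and regret bounds \cite{jacobsen} are available for least-squares predictors. Bounded noise gain has been proved for a different scheme, the projection algorithm with a compact parameter set \cite{miller}. For the takeover problem, two gaps remain:

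(\emph{i}) The cited results do not determine the largest closed-loop excursion, or its dependence on the forgetting factor.

(\emph{ii}) Lower bounds for predictors allow the adversary to choose the regressors. Here the regressors are fixed kernel functions evaluated along the motion, and the target is too weak to produce that motion itself.

This paper closes both gaps in an asymptotic regime, for a rigid spacecraft with known diagonal inertia that starts at rest with zero weights. Let $\eps$ bound the acceleration produced by the target, let $T$ be the sampling time, and put $N=1/(1-\lambda)$ and $\Tm=NT$. The contributions are as follows:
\begin{itemize}
\item[1)] For all inducing points, the learned compensation is at most $\eps(1+\sqrt N)/2$. For small $T$, $1/\Tm$ and $\eps\sqrt{\Tm}$, the pointing error is at most $(1+o(1))\frac\eps2\sqrt{\Tm/(\kp\kd)}$ (Theorem~\ref{th:upper}).
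\item[2)] For almost every placement of at least $20$ inducing points, both constants are asymptotically attained in closed loop, the second under sufficiently fast sampling (Theorem~\ref{th:lower}). This is the main result. It shows that a \emph{longer} memory makes the worst case worse.
\item[3)] For small $\eps$ and $T$, a clipping rule without tuning parameters removes the dependence on $\lambda$ (Theorem~\ref{th:clip}).
\end{itemize}
The lower bound rests on one function in the span of the kernels, chosen so that its zero set contains the whole intended motion. Least squares is insensitive to the scale of a regressor. Hence minute displacements from this zero set act as a command input to the servicer.

Section II states the problem. Section III develops the required properties of the learner. Section IV contains the worst-case analysis, and Section V concludes.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm and $\bm a^\times\bm b=\bm a\times\bm b$. The constant $C$, and constants in $O(\cdot)$, depend only on the inertia, the gain functions and the kernel functions. They may change from line to line. A constant $C_\eta$ may also depend on $\eta$.

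\section{Problem Formulation}

\subsection{Closed-Loop Model}

Let $(q_{\mathrm s},\bm q)$ be the error quaternion, $\bm\omega$ the angular velocity, and $\bm J$ the known diagonal inertia of the combined spacecraft. The torques of the servicer and the target are written as $\bm J\bm v$ and $\bm J\bm d$, so that
\begin{equation}\label{eq:plant}
\dot{\bm q}=\tfrac12(q_{\mathrm s}\bm I+\bm q^\times)\bm\omega,\qquad
\dot q_{\mathrm s}=-\tfrac12\bm q^\top\bm\omega,\qquad
\dot{\bm\omega}=-\bm J^{-1}\bm\omega^\times\bm J\bm\omega+\bm v+\bm d .
\end{equation}
Samples are taken at $t_k=kT$, and $\bm v=\bm v_k$ on $I_k=(t_k,t_{k+1}]$. The signal $\bm d$ is \emph{admissible} if it is continuous on each $I_k$ and $\|\bm d(t)\|\le\eps$ for all $t$.

As in \cite[Algorithm 1]{liu}, the servicer observes, updates the weights, and then computes the next input. The input acting at $t_k$ is $\bm v_{k-1}$, so the training pair is
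\[
\bm z_k=(\bm q_k,\bm\omega_k,\bm v_{k-1}),\qquad \bm y_k=\bm d(t_k).
\]
Each axis $j$ has a vector $\bm\phi_j(\bm z)\in\mathbb R^M$ of squared exponential kernel functions. They have a common diagonal length-scale matrix and are centered at $M$ fixed inducing points. With $0<\lambda<1$, $\varsigma>0$ and zero initial weights, the ROSGP recursion computes
\begin{equation}\label{eq:rls}
\bm\alpha_{j,k}=\arg\min_{\bm\alpha}\ \sum_{i=1}^k\lambda^{k-i}\bigl(y_{j,i}-\bm\alpha^\top\bm\phi_j(\bm z_i)\bigr)^2+\varsigma\lambda^k\|\bm\alpha\|^2,
\qquad \mu_{j,k}=\bm\alpha_{j,k}^\top\bm\phi_j(\bm z_k).
\end{equation}
The control law is
\begin{equation}\label{eq:ctrl}
\bm v_k=-\bm K_{\mathrm p}(\bm z_k)\bm q_k-\bm K_{\mathrm d}(\bm z_k)\bm\omega_k-\bm\mu_k+\bm J^{-1}\bm\omega_k^\times\bm J\bm\omega_k .
\end{equation}
The loop starts with $q_{\mathrm s}=1$, $\bm z_0=\bm0$ and $\bm\mu_0=\bm y_0=\bm0$. Thus all motion is caused by the target.

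\begin{condition}\label{c:gain}
The matrices $\bm K_{\mathrm p}(\bm z)$ and $\bm K_{\mathrm d}(\bm z)$ are diagonal, bounded and Lipschitz in $\bm z$, and positive definite at $\bm z=\bm0$.
\end{condition}

The gains simulated in \cite{liu} are affine in the predictive standard deviation of the offline model. They satisfy Condition~\ref{c:gain}, because the variance is positive, has a bounded gradient, and has a positive limit at infinity. The \emph{weakest axis} is an axis on which the diagonal entry of $\bm K_{\mathrm p}(\bm0)\bm K_{\mathrm d}(\bm0)$ is smallest. Its two gains at $\bm z=\bm0$ are denoted by $\kp$ and $\kd$.

\begin{condition}\label{c:dict}
Let $j$ be the weakest axis. The projections of its inducing points onto the coordinates $(q_j,\omega_j,v_j)$ do not all lie in the zero set of one nonzero polynomial of degree at most three.
\end{condition}

These polynomials form a space of dimension $20$. Hence Condition~\ref{c:dict} holds for almost every placement when $M\ge20$. For comparison, $M=50$ in \cite{liu}. The condition is used only for the lower bounds.

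\subsection{Worst-Case Objectives}

Let $\bar q$, $\bar\omega$ and $\bar\mu$ be the suprema of $\|\bm q(t)\|$, $\|\bm\omega(t)\|$ and $\|\bm\mu_k\|$ over all times and all admissible $\bm d$. The goal is to estimate them in terms of
\begin{equation}\label{eq:qstar}
N=\frac1{1-\lambda},\qquad \Tm=NT,\qquad q_\star=\frac\eps2\sqrt{\frac{\Tm}{\kp\kd}} .
\end{equation}

\section{Properties of the Recursive Online Sparse GP}

\subsection{Energy Bounds}

The first lemma collects elementary least-squares facts. Identity \eqref{eq:step} is standard, and \eqref{eq:ball} is a weighted form of the usual estimate for a row of an orthogonal projection. The axis index is dropped. Let $\W_k$ be the minimum in \eqref{eq:rls}, let $\bm\Phi_k$ be the matrix of its quadratic part, and put $e_k=y_k-\mu_k$.

\begin{lemma}\label{l:rls}
With $h_k=\bm\phi(\bm z_k)^\top(\lambda\bm\Phi_{k-1})^{-1}\bm\phi(\bm z_k)$, any data satisfy
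\begin{gather}
e_k=\frac{y_k-\bm\alpha_{k-1}^\top\bm\phi(\bm z_k)}{1+h_k},\qquad \W_k=\lambda\W_{k-1}+(1+h_k)e_k^2,\label{eq:step}\\
\sum_{i=1}^k\lambda^{k-i}e_i^2\le\W_k\le\sum_{i=1}^k\lambda^{k-i}y_i^2,\qquad
\sum_{i=1}^ke_i^2\le\sum_{i=1}^ky_i^2,\label{eq:energy}\\
\bigl(\mu_k-\tfrac12y_k\bigr)^2\le\tfrac14\sum_{i=1}^k\lambda^{k-i}y_i^2 .\label{eq:ball}
\end{gather}
\end{lemma}

\begin{proof}
The cost at step $k$ equals
\[
\lambda\W_{k-1}+\lambda(\bm\alpha-\bm\alpha_{k-1})^\top\bm\Phi_{k-1}(\bm\alpha-\bm\alpha_{k-1})+\bigl(y_k-\bm\alpha^\top\bm\phi(\bm z_k)\bigr)^2 .
\]
Minimizing gives \eqref{eq:step}. Iterating \eqref{eq:step} and comparing with $\bm\alpha=\bm0$ gives the first part of \eqref{eq:energy}. Summing \eqref{eq:step} gives $\sum_{i\le k}e_i^2\le\W_k+(1-\lambda)\sum_{i<k}\W_i$. After the upper bounds on $\W_i$ are inserted, each $y_i^2$ has coefficient one. Finally, put $f_i=\bm\alpha_k^\top\bm\phi(\bm z_i)$. The normal equations give $\sum\lambda^{k-i}f_i^2\le\sum\lambda^{k-i}f_iy_i$, that is, $\sum\lambda^{k-i}(f_i-y_i/2)^2\le\frac14\sum\lambda^{k-i}y_i^2$. Keeping only $i=k$ on the left proves \eqref{eq:ball}.
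\end{proof}

\subsection{A Kernel Expansion with Three Zero Surfaces}

In the rest of this section, Conditions \ref{c:gain} and \ref{c:dict} hold and $\bm d$ acts about the weakest axis. The other labels and weights are then zero, and the motion stays about this axis. In scalar notation, with $q=\sin(\theta/2)$, $x=(q,\omega)$ and $z=(x,v)$, the loop is
\begin{equation}\label{eq:axis}
\ddot\theta=v_k+d\ \text{ on } I_k,\qquad v_k=-\varpi(z_k)-\mu_k,\qquad
\varpi(z)=\kp q+\kd\omega+O(\|z\|\,\|x\|).
\end{equation}
Let $\F$ be the span of the kernel functions, restricted to $z\in\mathbb R^3$. The feedback that the target will impose is the PD law with reversed damping,
\[
\kappa(x)=-\kp q+\kd\omega .
\]

\begin{lemma}\label{l:g}
There is $R_0>0$ with the following property. For all $\eps\in(0,R_0]$ and $\eta\in(0,1)$, there exist $g\in\F$ and analytic functions $V_\sigma$, $\sigma\in\{-1,0,1\}$, on $\|x\|\le R_0$, such that:
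\begin{itemize}
\item[(a)] $g=0$ and $\partial_vg\ne0$ on the graphs $v=V_\sigma(x)$. Moreover $V_0(0)=0$ and, with $R=\sqrt{\eps^2+\|x\|^2}$,
\begin{equation}\label{eq:branch}
V_\sigma=\kappa+\sigma R+O(R^2),\qquad \nabla V_\sigma=\nabla\kappa+\sigma x/R+O(R).
\end{equation}
\item[(b)] There are points $x^1,\dots,x^r$, with $r=\dim\F-2$ and $\|x^i\|<\eta\eps$, such that every $f\in\F$ vanishing at $0$ and at all $(x^i,V_1(x^i))$ is a multiple of $g$.
\end{itemize}
\end{lemma}

\begin{proof}
Up to positive constants and a common Gaussian factor, the restricted kernel functions are $\exp(\ell_m^\top z)$. Here $\ell_m$ is the $m$th projected inducing point after a fixed diagonal scaling. The Taylor coefficients of this exponential are $\ell_m^\gamma/\gamma!$. By Condition~\ref{c:dict}, every polynomial of degree at most three is therefore the third-order Taylor polynomial at $0$ of an element of $\F$.

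Put $w=v-\kappa(x)$. Fix $g_1,g_3\in\F$ with Taylor polynomials $w$ and $w(w^2-\|x\|^2)$, and first take $g=g_3-\eps^2g_1$. The substitution $w=R\zeta$ with $|\zeta|\le2$ gives
\[
g/R^3=\zeta^3-\zeta+E(x,\zeta),\qquad E=O(R),\quad \partial_\zeta E=O(R),\quad \nabla_xE=O(1).
\]
For small $R_0$ there are three simple roots $\zeta_\sigma(x)=\sigma+O(R)$, and $\nabla\zeta_\sigma=O(1)$. Then $V_\sigma=\kappa+R\zeta_\sigma$ satisfies (a), where $V_0(0)=0$ because $g(0)=0$.

Let $\F_0=\{f\in\F:f(0)=0\}$ and $m=\dim\F_0$. By the implicit function theorem, (a) remains valid on an open neighborhood $\mathcal U$ of $g$ in $\F_0$: take $\mathcal U$ so small that each $V_\sigma$ changes by at most $\eps^2$ in the $C^1$ norm. We obtain (b) for an element of $\mathcal U$. The argument is a local version of the classical fact that a general hyperplane section of a nondegenerate variety spans the hyperplane \cite{harris}.

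Let $\ev(z)\in\F_0^*$ be evaluation at $z$. For $f\in\mathcal U$, let $\Sigma(f)$ be the graph of its branch $V_1$ over $\|x\|<\eta\eps$. Replace $g$ by an element of $\mathcal U$ that maximizes $r=\dim\operatorname{span}\ev(\Sigma(g))$. Then $1\le r\le m-1$, since $g$ vanishes on $\Sigma(g)$ and $g_1$ does not. Choose $z^1,\dots,z^r\in\Sigma(g)$ with independent evaluations.

Consider any points $\tilde z^i\in\mathbb R^3$ close to the $z^i$, and let $\mathcal L$ be the span of their evaluations. Projecting $g$ onto the annihilator of $\mathcal L$ gives $\tilde g\in\mathcal U$ with all $\tilde z^i\in\Sigma(\tilde g)$. By maximality, $\mathcal L$ contains $\ev(\Sigma(\tilde g))$. It thus contains the derivatives of $\ev$ at $\tilde z^1$ in the two directions tangent to $\Sigma(\tilde g)$. Consequently, $\mathcal L$ and the three partial derivatives of $\ev$ at $\tilde z^1$ span a space of dimension at most $r+1$.

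On the other hand, $\tilde z^1$ can be chosen so that $\ev$ and its three partial derivatives are independent there. Indeed, on elements of $\F_0$ with Taylor polynomials $q,\omega,v,v^2$, these four functionals have determinant $\pm v^2+O(\|z\|^3)$, a nonzero analytic function. By analyticity, the evaluations on any open set span $\F_0^*$. So $\tilde z^2,\dots,\tilde z^r$ can be chosen in turn to raise the dimension to $\min\{m,r+3\}$. It follows that $m\le r+1$. Hence $r=m-1$, and the points $z^i$ give (b).
\end{proof}

\subsection{Commanding the Learner Through Small Displacements}

Fix $g$ from Lemma~\ref{l:g}, and let the vector $\psi(z)$ list a basis of a complement of $g$ in $\F$. The target will keep $g(z_k)=\delta s_k$, with $\delta$ very small. The next definition describes the limit $\delta\to0$. In this limit $s_k$ is a regressor that can be chosen without affecting the motion directly.

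\begin{definition}\label{d:plan}
A \emph{plan} with teaching time $K_1$ and length $K\ge K_1$ consists of $x_k,v_k,\mu_k,y_k,s_k$ for $k\le K$, all zero for $k\le0$, and numbers $d_0,\dots,d_{K-1}$. With $z_k=(x_k,v_{k-1})$ and $\chi_k=(\psi(z_k),s_k)$, it is required that:
\begin{itemize}
\item[(P1)] $v_k=-\varpi(z_k)-\mu_k$, and the constant acceleration $v_k+d_k$ carries $x_k$ to $x_{k+1}$ in time $T$, with $|\theta_k|<\pi$ throughout.
\item[(P2)] For $0\le k<K$, $g(z_{k+1})=0$, and its derivative with respect to $d_k$, at fixed $x_k$ and $v_k$, is nonzero.
\item[(P3)] $s_k=y_k=\mu_k$ for $k\le K_1$.
\item[(P4)] The matrix $\sum_{i\le K_1}\lambda^{K_1-i}\chi_i\chi_i^\top$ is invertible. For $k>K_1$, $\mu_k=a^\top\chi_k$, where $a$ minimizes $\sum_{i\le k}\lambda^{k-i}(y_i-a^\top\chi_i)^2$.
\end{itemize}
The sums include all negative indices.
\end{definition}

\begin{lemma}\label{l:real}
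Given a plan, for every large $n$ there is a target signal that vanishes on $[0,t_n]$ and has the form
\begin{equation}\label{eq:ripple}
d(t_{n+k}+\tau T)=d_k^{(n)}+\bigl(y_{k+1}-d_k^{(n)}\bigr)(6\tau^2-6\tau+1),\qquad 0<\tau\le1,\quad 0\le k<K,
\end{equation}
with the following property. As $n\to\infty$, $d_k^{(n)}\to d_k$, and the closed-loop values of $(z,\mu)$ at sample $n+k$ tend to $(z_k,\mu_k)$ for $0\le k\le K$.
\end{lemma}

\begin{proof}
The quadratic in \eqref{eq:ripple} equals one at $\tau=1$ and is orthogonal to $1$ and $\tau$ on $[0,1]$. So the label is $y_{k+1}$, while the next sampled state is the one produced by the constant $d_k^{(n)}$.

Put $\delta=\lambda^{n/4}$ and argue by induction on $k$. The loop is at rest up to sample $n$, which settles $k=0$. Suppose the claim holds up to $k$. By (P1), (P2) and the implicit function theorem, there are $d_k^{(n)}\to d_k$ for which the value of $g$ at sample $n+k+1$ is exactly $\delta s_{k+1}$. The training input at that sample tends to $z_{k+1}$. It remains to treat $\mu$.

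View \eqref{eq:rls} as a minimization over $f\in\F$. The penalty is $\varsigma\lambda^{n+k+1}\|f\|^2$, where $\|f\|$ is the least norm of a weight vector representing $f$. If $k+1\le K_1$, then $f=g/\delta$ fits every sample exactly. The minimum is thus at most $\varsigma\lambda^{n/2}\|g\|^2$, which tends to zero. By \eqref{eq:energy}, the prediction tends to $y_{k+1}=\mu_{k+1}$.

If $k+1>K_1$, write $f=a^\top(\psi,g/\delta)$. In the variable $a$ the matrix of the penalty tends to zero, so the normal equations converge to those in (P4). The limiting matrix is invertible, and the prediction again tends to $\mu_{k+1}$.
\end{proof}

For a plan and $k\ge K_1$, let $\W_k^\chi$ be the minimum in (P4). Let $\W_k^\psi$ be the same minimum with the regressor $s$ omitted. Define the \emph{reserve} $S_k$ and two auxiliary quantities by
\[
S_k=\W_k^\psi-\W_k^\chi,\qquad
\Psi_k=\sum_{i\le k}\lambda^{k-i}\psi(z_i)\psi(z_i)^\top,\qquad
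p_k=\psi(z_k)^\top(\lambda\Psi_{k-1})^{-1}\psi(z_k).
\]
The next lemma shows that the reserve can be spent on values of $\mu_k$.

\begin{lemma}\label{l:spend}
Let $k>K_1$, $y_k=0$, and $|y_i|\le2\eps$ for all $i$. Fix $z_k$ and the earlier data. There are an affine bijection $s_k\mapsto\xi$ of $\mathbb R$ and a number $\hat\mu_k$, independent of $s_k$, such that $|\hat\mu_k|\le2\eps\sqrt{Np_k}$ and
\begin{equation}\label{eq:spend}
\mu_k=\frac{\hat\mu_k+\xi\sqrt{\lambda S_{k-1}}}{1+p_k+\xi^2},\qquad
S_k\ge\lambda S_{k-1}-(1+p_k+\xi^2)\mu_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Use the inner product $\langle a,b\rangle=\sum_{i<k}\lambda^{k-i}a_ib_i$. Subtract a combination of the entries of $\psi$ from $s$, and rescale, to obtain a regressor $\tilde s$ that is orthogonal to $\psi$ and satisfies $\langle\tilde s,\tilde s\rangle=1$ and $\langle\tilde s,y\rangle\ge0$. This is possible by (P4). Then $\langle\tilde s,y\rangle^2=\lambda S_{k-1}$. Put $\xi=\tilde s_k$.

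The prediction before the update is $\hat\mu_k+\xi\sqrt{\lambda S_{k-1}}$, where $\hat\mu_k$ is the prediction from $\psi$ alone. The Cauchy--Schwarz inequality gives $\hat\mu_k^2\le p_k\langle y,y\rangle\le4\eps^2Np_k$. The derivation of \eqref{eq:step} applies with $h_k=p_k+\xi^2$ and $e_k=-\mu_k$. Together with $\W_k^\psi\ge\lambda\W_{k-1}^\psi$, it gives \eqref{eq:spend}.
\end{proof}

\section{Worst-Case Analysis of the Learning Controller}

\subsection{Upper Bound}

The upper bound combines Lemma~\ref{l:rls} with the classical energy-to-peak estimate for a stable linear system.

\begin{theorem}\label{th:upper}
Consider \eqref{eq:plant}--\eqref{eq:ctrl} under Condition~\ref{c:gain}, with arbitrary inducing points. Then $\bar\mu\le\eps(1+\sqrt N)/2$. Moreover, there are $c,C>0$, depending only on $\bm J$ and the gain functions, such that
\[
\bar q\le\Bigl(1+C\bigl(T+\Tm^{-1/2}+\eps\sqrt{\Tm}\bigr)\Bigr)q_\star
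\]
whenever $T$, $1/\Tm$ and $\eps\sqrt{\Tm}$ are at most $c$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:ball} over the axes gives $\|\bm\mu_k-\bm y_k/2\|\le\eps\sqrt N/2$, which proves the first claim.

Put $E=\eps\sqrt{\Tm}$, $\bm x=(\bm q,\bm\omega)$, and $\bm e(t)=\bm e_k=\bm y_k-\bm\mu_k$ on $I_k$, with $\bm e_{-1}=\bm0$. Let $\gamma=T^{-1}\log(1/\lambda)$, so that $\gamma\le2/\Tm$ for small $c$. By \eqref{eq:energy},
\begin{equation}\label{eq:budget}
\int_0^te^{-\gamma(t-\tau)}\|\bm e(\tau)\|^2\,\mathrm d\tau\le E^2/\lambda\qquad\text{for all }t.
\end{equation}
Write the loop as
\[
\dot{\bm x}=\bm A\bm x+\bm B\bm e+\bm\rho,\qquad
\bm A=\begin{bmatrix}\bm0&\frac12\bm I\\-\bm K_{\mathrm p}(\bm0)&-\bm K_{\mathrm d}(\bm0)\end{bmatrix},\qquad
\bm B=\begin{bmatrix}\bm0\\\bm I\end{bmatrix},
\]
where $\bm A$ is Hurwitz. Suppose that $\|\bm x\|\le X\le\frac12$ on $[0,t]$. On $I_k\cap[0,t]$ we then have $\|\bm z_k\|\le C(X+\eps+\|\bm e_{k-1}\|)$ and $\|\bm x-\bm x_k\|\le CT(X+\eps+\|\bm e_k\|)$. The remainder $\bm\rho$ consists of $\bm d-\bm y_k$, the kinematic and gyroscopic terms of size $O(X^2)$, the sampling error, and the variation of the gains. Hence
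\begin{equation}\label{eq:rem}
\|\bm\rho\|\le2\eps+C(X+T)\bigl(X+\eps+\|\bm e_k\|+\|\bm e_{k-1}\|\bigr).
\end{equation}
Variation of constants, the Cauchy--Schwarz inequality and \eqref{eq:budget} give
\[
\|\bm x(t)\|\le C_1E+C(X+T)(X+E)
\]
for a constant $C_1\ge1$. Take $X=2C_1E$. For small $c$ the right side is less than $X$, so $\|\bm x\|\le X$ holds for all time by continuity.

The contribution of $\bm\rho$ to $\bm q(t)$ is now at most $C\eps+C(E+T)E$. The impulse response from $\bm e$ to $\bm q$ is diagonal. Its $j$th entry $G_j$ has transfer function $\frac12/(s^2+k_{\mathrm d,j}s+k_{\mathrm p,j}/2)$, where $k_{\mathrm p,j}$ and $k_{\mathrm d,j}$ are the gains at the origin. Thus $\int_0^\infty G_j^2=1/(4k_{\mathrm p,j}k_{\mathrm d,j})$. By \eqref{eq:budget}, the contribution of $\bm e$ is at most
\[
\frac E{\sqrt\lambda}\max_j\Bigl(\int_0^\infty e^{\gamma\tau}G_j(\tau)^2\,\mathrm d\tau\Bigr)^{1/2}\le(1+C/\Tm)\,q_\star .
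\]
Adding the two contributions completes the proof.
\end{proof}

\subsection{Matching Lower Bound}

In this subsection Conditions \ref{c:gain} and \ref{c:dict} hold, $\eta$ is small, and $\eps,T\le\eta$. We first note when (P2) is satisfied. If $v_k=V_\sigma(x_{k+1})$, the derivative in (P2) equals
\begin{equation}\label{eq:trans}
-T\,\partial_vg\cdot\Bigl(\partial_\omega V_\sigma+\tfrac T4\cos(\theta_{k+1}/2)\,\partial_qV_\sigma\Bigr).
\end{equation}
By \eqref{eq:branch}, the last factor is $\kd+O(\eta)\ne0$ in two cases: when $\|x_{k+1}\|=O(\eta\eps)$, and when $\sigma=0$ and $\|x_{k+1}\|=O(\eta)$.

The next lemma accumulates almost the largest possible reserve while the spacecraft barely moves. The idea is to present the same training input twice with opposite labels, so that only the regressor $s$ can explain the data.

\begin{lemma}\label{l:teach}
For every small $\eta$ there is $c>0$ with the following property. Let $\eps,T,1/\Tm\le c$, and let $\|x^*\|\le\eta\eps$ and $|v^*|\le\eta\eps$. Then there is a plan with $K=K_1\le C_\eta N$, $x_{K_1}=x^*$ and $v_{K_1}=v^*$, such that
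\begin{gather}
|d_k|,\,|y_k|\le(1+O(\eta))\eps,\qquad y_{k+1}-d_k=O(\eta\eps),\label{eq:amp}\\
S_{K_1}\ge(1-O(\eta))\eps^2N,\qquad \Psi_{K_1}\succeq\beta N\bm I.\label{eq:charged}
\end{gather}
Here $\beta>0$ may depend on $\eps$ and $\eta$, but not on $T$, $N$, $x^*$ or $v^*$.
\end{lemma}

\begin{proof}
\emph{Step 1: A slow motion with superposed chatter.} Let $\sigma_0,\dots,\sigma_{K_1}$ consist of $0,0$, then copies of $1,1,-1,-1$, and finally $0,0$. Put $o_k=\frac12\sum_{0\le i<k}(\sigma_i+\sigma_{i+1})$. This sequence is zero at both ends. Where $\sigma_k\neq0$, it has period four and takes the values $\frac12$ and $\frac32$.

Let $(\Theta_k,\Omega_k)$ be the samples of a double integrator that starts at rest and has acceleration $b_k$ on $I_k$, with $b_0=0$. We will keep $\Theta_k,\Omega_k,b_k=O(\eta\eps)$. Set
\[
\theta_k=\Theta_k-T^2\eps\,o_k,\qquad \omega_k=\Omega_k-T\eps\,\sigma_k .
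\]
These are the samples of a motion with accelerations $a_k=b_k-\eps(\sigma_{k+1}-\sigma_k)$. Define
\[
v_k=V_{\sigma_k}(x_{k+1}),\quad d_k=a_k-v_k\quad(0\le k<K_1),\qquad v_{K_1}=v^*,\qquad s_k=y_k=\mu_k=-v_k-\varpi(z_k).
\]
Since $x_1=0$, we have $v_0=0$ as required. Since $\|x_k\|=O(\eta\eps)$, \eqref{eq:branch} gives
\begin{equation}\label{eq:signs}
v_k=\eps\sigma_k+O(\eta\eps),\qquad y_k=-\eps\sigma_k+O(\eta\eps),\qquad d_k=-\eps\sigma_{k+1}+O(\eta\eps).
\end{equation}
Together with \eqref{eq:trans}, this proves (P1)--(P3) and \eqref{eq:amp}.

It remains to choose the slow motion. With $b_k$ affine in $k$, the double integrator can be moved from $(\Theta,\Omega)$ to $(\Theta',\Omega')$ in any number $l\ge2$ of steps, with
\begin{equation}\label{eq:steer}
|b_k|\le C\Bigl(\frac{|\Theta'-\Theta|}{(lT)^2}+\frac{|\Omega|+|\Omega'|}{lT}\Bigr).
\end{equation}
In particular, two states of size $O(\eta\eps)$ can be joined within the stated bounds by a \emph{transfer} lasting between one and two time units. The transfer can end at any prescribed phase of the chatter.

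\emph{Step 2: Fixing the other weights.} For at least $N$ samples, make transfers that visit the points $x^1,\dots,x^r$ of Lemma~\ref{l:g} cyclically. Each arrival has $x_k=x^i$ and $\sigma_{k-1}=1$, so that $z_k=(x^i,V_1(x^i))$. By Lemma~\ref{l:g}(b), the vectors $\psi$ at these points, together with $\psi(0)$, form a basis. They remain uniformly independent when each $x^i$ moves in a small ball, whose radius depends only on $\eps$ and $\eta$.

Consecutive states differ by $O(T\eps)$. So each arrival provides at least $\beta_1/T$ samples with $\sigma_{k-1}=1$ in the corresponding ball, where $\beta_1=\beta_1(\eps,\eta)>0$. There are at least $\Tm/(4r)$ tours, and hence at least $\beta_1N/(4r)$ such samples in each ball. The indices $i\le0$ give the origin the weight $N\lambda^{K_1}$. The complete plan will have $K_1\le C_\eta N$, so every sample has weight at least $\lambda^{K_1}\ge4^{-C_\eta}$. This proves the bound on $\Psi_{K_1}$.

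\emph{Step 3: Building the reserve.} In this step, time is measured in samples, angles in units of $T^2\eps$, rates in units of $T\eps$, and accelerations in units of $\eps$. For integers $|i|\le D$ and $|j|\le L$, the \emph{run} $(i,j)$ is the free motion
\[
(\Theta,\Omega)=(i+jl,\ j),\qquad l=1,\dots,4n_1 .
\]
Order the runs by increasing $i$ and join them into a closed cycle, using $|b_k|\le\eta$ and starting every run at the same phase of the chatter. By \eqref{eq:steer}, each connection takes $O(L/\eta+\sqrt{n_1L/\eta})$ steps. The one exception is the closing connection, which takes $O(L/\eta+\sqrt{(D+n_1L)/\eta})$ steps.

Consider the box of points $(\theta,\omega)\in(\mathbb Z+\frac12)\times\mathbb Z$ with $|\theta|\le D-4n_1L-2$ and $|\omega|\le L-1$. At step $l$ of run $(i,j)$, the state is $(i+jl-o_k,\ j-\sigma_k)$, where $o_k$ and $\sigma_k$ depend only on $l$. Hence, for each $l$, each point of the box is visited by exactly one run. As $l$ varies, $(\sigma_{k-1},\sigma_k)$ takes each of its four values $n_1$ times. The samples of the runs that lie in the box thus split into pairs with equal $(x_k,\sigma_{k-1})$ and opposite $\sigma_k$.

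The two samples of a pair have the same $z_k$. By \eqref{eq:signs}, their labels differ by at least $(2-O(\eta))\eps$. So every function of $z$ has total squared error at least $2(1-O(\eta))\eps^2$ on each pair.

Take $L=\lceil1/\eta\rceil$, then $n_1$ large, and then $D$ large. The paired samples then form a fraction $1-O(\eta)$ of the cycle. In the present units the cycle depends only on $\eta$. For small $c$, it therefore stays within $O(\eta\eps)$ of the origin in the original units, and the forgetting weights vary by a factor $1-O(\eta)$ over one cycle.

Make a transfer to the cycle and repeat the cycle until $N\log(1/\eta)$ samples have elapsed. These samples have total weight at least $(1-\eta)N$. A last transfer to $x^*$ multiplies the weights by at least $1-2/\Tm$. Hence $K_1\le C_\eta N$ and $\W^\psi_{K_1}\ge(1-O(\eta))\eps^2N$.

Since $s=y$, we have $\W_{K_1}^\chi=0$, which gives the bound on $S_{K_1}$. Finally, the Schur complement of $\Psi_{K_1}$ in the matrix of (P4) is $\W_{K_1}^\psi>0$. So (P4) holds.
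\end{proof}

The reserve can now be spent in one step, or gradually along a growing motion.

\begin{theorem}\label{th:lower}
Consider \eqref{eq:plant}--\eqref{eq:ctrl} under Conditions \ref{c:gain} and \ref{c:dict}. For every $\eta\in(0,1)$ there is $c>0$ such that the following statements hold whenever $\eps,T,1/\Tm\le c$.
\begin{itemize}
\item[(a)] One has
\[
\bar\mu\ge(1-\eta)\frac{\eps\sqrt N}2,\qquad
\bar\omega\ge(1-\eta)\frac{T\eps\sqrt N}2,\qquad
\bar q\ge\sin\min\Bigl\{\frac\pi2,\ (1-\eta)\frac{T^2\eps\sqrt N}8\Bigr\}.
\]
\item[(b)] There is $N_0(\eps,\eta)$, independent of $T$, such that $N\ge N_0$ implies
\[
\bar q\ge\min\{c,\ (1-\eta)q_\star\}.
\]
\end{itemize}
Both statements remain true if the target acts about a single axis and $d$ varies by at most $\eta\eps$ on each sampling interval.
\end{theorem}

\begin{proof}
It suffices to construct, for small $\eta$, plans that satisfy \eqref{eq:amp} and attain the stated values with $1-O(\eta)$ in place of $1-\eta$. By Lemma~\ref{l:real}, such a plan is a limit of closed-loop motions whose target signals have amplitude at most $(1+O(\eta))\eps$ and vary by $O(\eta\eps)$ on each interval. Replacing $\eps$ by $\eps/(1+C\eta)$, and then $\eta$ by $\eta/C$, gives the theorem.

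(a) Apply Lemma~\ref{l:teach} with $x^*=0$ and $v^*=0$. Add one step $K=K_1+1$ with $d_{K_1}=y_K=0$, so that $z_K=0$. Since $\lambda\Psi_{K_1}\succeq N\lambda^K\psi(0)\psi(0)^\top$, we have $p_K\le C_\eta/N$ and $|\hat\mu_K|\le C_\eta\eps$. Choose $\xi=1$ in Lemma~\ref{l:spend}. As $N\ge c^{-2}$, \eqref{eq:charged} gives
\[
\mu_K\ge\frac{\sqrt{\lambda S_{K_1}}-C_\eta\eps}{2+C_\eta/N}\ge(1-O(\eta))\frac{\eps\sqrt N}2 .
\]
With $d=0$ on the next interval, the state moves from rest to $\omega=-T\mu_K$ and $\theta=-T^2\mu_K/2$. This proves (a).

(b) Take $c\le\eta$ and put $Q=\min\{c,(1-C_2\eta)q_\star\}$, where the constant $C_2$ is fixed below. The final motion is constructed backward in time. Let $\hat x_0=(Q,0)$, and let $\hat x_{l+1}$ be the state from which the constant acceleration $V_0(\hat x_l)$ leads to $\hat x_l$ in time $T$. By \eqref{eq:branch} and $V_0(0)=0$, we have $V_0(x)=\kappa(x)+O(R\|x\|)$. Hence, while $\|\hat x_l\|=O(\eta)$,
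\[
\hat x_{l+1}=\hat x_l+T\begin{bmatrix}0&-\frac12\\ \kp&-\kd\end{bmatrix}\hat x_l+O(T\eta\|\hat x_l\|).
\]
The matrix is Hurwitz, so a quadratic Lyapunov function gives $\|\hat x_l\|\le CQe^{-lT/C}$ for all $l$.

Let $n_2\ge1$ be the first index with $\|\hat x_{n_2}\|\le\eta\eps$ and $|V_0(\hat x_{n_2-1})|\le\eta\eps$. Since $Q\le C\eps\sqrt{\Tm}$, for small $c$ we have
\[
n_2T\le C\log\bigl(2+Q/(\eta\eps)\bigr)\le\eta\Tm,\qquad\text{and so}\qquad\lambda^{n_2}\ge1-\eta .
\]
Apply Lemma~\ref{l:teach} with $x^*=\hat x_{n_2}$ and $v^*=V_0(\hat x_{n_2-1})$. Extend the plan to $K=K_1+n_2$ by setting
\[
x_k=\hat x_{K-k},\qquad v_{k-1}=V_0(x_k),\qquad d_{k-1}=y_k=0\qquad(K_1<k\le K).
\]
Then (P2) holds by \eqref{eq:trans}. Requirement (P1) prescribes the compensation
\begin{equation}\label{eq:need}
\mu_k=-v_k-\varpi(z_k)=-2\kd\omega_k+O(\eta\|x_k\|),\qquad K_1<k<K .
\end{equation}

We next compute its cost. The function $H=\kp q^2+\omega^2/2$ satisfies
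\[
H(x_{k+1})-H(x_k)=T\kd\omega_k^2+O(T\eta\|x_k\|^2)
\]
along the extension, and $T\sum_{K_1<k<K}\|x_k\|^2=O(Q^2)$. Summation gives $T\kd\sum_{K_1<k<K}\omega_k^2\le(1+O(\eta))\kp Q^2$. By \eqref{eq:need} and \eqref{eq:qstar},
\begin{equation}\label{eq:cost}
\sum_{K_1<k<K}\mu_k^2\le(1+O(\eta))\frac{4\kp\kd Q^2}T\le(1+O(\eta))(1-C_2\eta)^2\eps^2N .
\end{equation}

It remains to choose $s_k$ so that (P4) produces the values \eqref{eq:need}. We proceed by induction, maintaining $S_k\ge\eta\eps^2N$. By \eqref{eq:charged}, $\lambda\Psi_{k-1}\succeq(1-\eta)\beta N\bm I$. Hence $Np_k$, $|\hat\mu_k|$ and the required $|\mu_k|$ are bounded by a constant that depends only on $\eps$ and $\eta$.

Suppose that $S_{k-1}\ge\eta\eps^2N$. If $N\ge N_0(\eps,\eta)$, then $p_k\le\eta$, and the quotient in \eqref{eq:spend} is above the required value at $\xi=\sqrt\eta$ and below it at $\xi=-\sqrt\eta$. So the required value is attained with $\xi^2\le\eta$. By \eqref{eq:spend}, \eqref{eq:charged} and \eqref{eq:cost},
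\[
S_k\ge\lambda^{n_2}S_{K_1}-(1+2\eta)\sum_{K_1<i<K}\mu_i^2\ge\eta\eps^2N,
\]
provided that $C_2$ is large enough and $\eta$ is small. This closes the induction. At the last step take $s_K=0$, and let (P4) and (P1) define $\mu_K$ and $v_K$. The plan ends at $q_K=Q$, which proves (b).
\end{proof}

\begin{corollary}\label{cor}
Let Conditions \ref{c:gain} and \ref{c:dict} hold. For every $\eta\in(0,1)$ there is $c>0$ such that:
\begin{itemize}
\item[(a)] If $\Tm\ge1/c$, $\eps\sqrt{\Tm}\le c$, and $T$ is small enough in terms of $\eps$ and $\eta$, then $|\bar q/q_\star-1|\le\eta$.
\item[(b)] For fixed $T\le c$, the ratio $\bar q/(\eps\sqrt N)$ lies between two positive constants throughout the range $\Tm\ge1/c$, $\eps\sqrt{\Tm}\le c$.
\item[(c)] For fixed $T\le c$ and every $\eps>0$, $\bar\omega\to\infty$ as $\lambda\to1$. The target can force a full revolution once $\lambda$ is close enough to one.
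\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems \ref{th:upper} and \ref{th:lower}(b), since $N\ge1/(cT)$. Part (b) follows from Theorems \ref{th:upper} and \ref{th:lower}(a). In (c) we may assume that $\eps$ is small, because a target need not use its full torque. The rate $T\mu_K$ and the angle $T^2\mu_K/2$ in the proof of Theorem~\ref{th:lower}(a) then tend to infinity with $N$.
\end{proof}

\begin{remark}
The learner converts a bound $\eps$ on the amplitude of the disturbance into a budget $\eps^2\Tm$ on its energy. The motion with reversed damping is the classical minimum-energy way to reach a given angle, which explains why the two bounds meet. During that motion the target's torque is arbitrarily close to zero, and the servicer's actuators do the work. The accelerations they apply up to the final sample are $O(Q+\eps)$, so Theorem~\ref{th:lower}(b) does not rely on large torques. Theorem~\ref{th:lower}(a) and Corollary~\ref{cor}(c) do rely on the absence of actuator limits in \eqref{eq:ctrl}.
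\end{remark}

\begin{remark}
Two natural diagnostics give no warning. The GP variance comes from the offline model and does not depend on the weights. Also, by \eqref{eq:energy}, the root mean square of $\bm\mu$ since the start never exceeds $2\eps$. The results do not contradict the bounds in \cite{liu}, whose kernel-norm assumption is not imposed on the target here.
\end{remark}

\begin{remark}
Theorem~\ref{th:lower} limits what can be guaranteed, and it is not a practical attack. The target must know the controller exactly, wait until the initial penalty is forgotten, and act with very high precision. No numerical values are claimed for $c$ or $N_0$. If the labels are interval averages of $\bm d$ rather than samples, Theorem~\ref{th:upper} is unchanged. Theorem~\ref{th:lower} then holds with the piecewise constant signal $d_k^{(n)}$ and a worst-case label error of at most $\eta\eps$. The case of exactly zero ripple and zero label error is not covered.
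\end{remark}

\subsection{A Clipped Controller}

Clipping predictions to the observed range is a known device in online regression; see, e.g., \cite{jacobsen}. Let $\bm\mu_k^{\mathrm c}$ be the projection of $\bm\mu_k$ onto the ball about $\bm0$ of radius $\max_{i\le k}\|\bm y_i\|$. Computing it requires no knowledge of $\eps$.

\begin{theorem}\label{th:clip}
Let Condition~\ref{c:gain} hold, and replace $\bm\mu_k$ by $\bm\mu_k^{\mathrm c}$ in \eqref{eq:ctrl}. Then $\|\bm y_k-\bm\mu_k^{\mathrm c}\|\le\|\bm y_k-\bm\mu_k\|$ for all $k$. Moreover, there are $c,C>0$, depending only on $\bm J$ and the gain functions, such that $\bar q+\bar\omega\le C\eps$ for all $\lambda\in(0,1)$ and all $\eps,T\le c$.
\end{theorem}

\begin{proof}
The ball is convex and contains $\bm y_k$, which gives the first claim. In the proof of Theorem~\ref{th:upper}, replace $\bm e_k$ by $\bm y_k-\bm\mu_k^{\mathrm c}$, whose norm is at most $2\eps$. Estimate \eqref{eq:rem} still holds. Variation of constants now gives $\|\bm x(t)\|\le C_1\eps+C(X+T)(X+\eps)$. The same continuity argument applies with $X=2C_1\eps$.
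\end{proof}

\begin{remark}
Some richness of the kernel expansion is necessary for Theorem~\ref{th:lower}. If $M=1$, then \eqref{eq:rls} gives $|\mu_{j,k}|\le\eps\,\phi_j(\bm z_k)/\min_{i\le k}\phi_j(\bm z_i)$, which is at most $2\eps$ while the data stay near the origin. The preceding proof then gives an error $O(\eps)$ without clipping, for small $\eps$ and $T$.
\end{remark}

\section{CONCLUSION}

This paper has quantified the influence that a captured target gains by supplying the training data of the ROSGP controller. For known diagonal inertia, a start at rest with zero weights, and almost every placement of at least $20$ inducing points, the worst-case quaternion error is asymptotic to $\frac\eps2\sqrt{\Tm/(\kp\kd)}$ for small errors, long memory and sufficiently fast sampling. The kernel enters this expression only through the gains at the set point. For small $\eps$ and $T$, clipping the learned term removes the growth with $\Tm$. Inertia mismatch, random measurement noise, and the smallest number of inducing points for which the law holds remain open.

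\end{document}
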